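# Localization or noise: eigenvectors of sparse random networks with unbounded degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hubs cause the leading eigenvector of a network's adjacency matrix to localize, which spoils it as a measure of centrality. Here we ask what all the other eigenvectors look like. We consider the configuration model with any fixed degree distribution that has unbounded support and finite $\langle k\log k\rangle$, and the Erdős–Rényi graph of any fixed mean degree. Take any sequence of exact or approximate unit eigenvectors whose eigenvalues converge to a number that is not an eigenvalue of a finite tree. We prove that every local limit of the entries, measured on the scale $n^{-1/2}$, is a Gaussian field of mean zero conditional on the network. The field is zero exactly when the eigenvectors localize on a vanishing fraction of the nodes, and this must happen if the Green function of the limiting tree is real at that eigenvalue. At the countably many excluded eigenvalues, single entries remain centered Gaussian outside a set of nodes whose components are finite. These results carry the Gaussian wave theorem of Backhausz and Szegedy from regular graphs to networks with hubs, including power laws of every exponent above two.

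## I. Introduction

Eigenvector centrality ranks the nodes of a network by the entries of the leading eigenvector of its adjacency matrix [1]. Martin, Zhang, and Newman showed how easily this ranking breaks [2]. In a random graph of large mean degree $c$ with one added hub, two eigenvectors compete. One is close to uniform and has eigenvalue near $c+1$. The other sits on the hub, and takes the lead once the hub's degree passes $c(c+1)$. Their response was to change the matrix. The resulting nonbacktracking centrality resists isolated hubs, though not dense subgraphs [2,3].

In that model the useful eigenvector merely drops to second place. Goltsev *et al.* similarly found it in third place in a power-law network of $10^5$ nodes [4]. One might therefore hope to keep the adjacency matrix, discard its localized eigenvectors, and rank nodes by the first delocalized one. To decide whether this works in large networks we must know what the delocalized eigenvectors are. We must also know it for every one of them. The vector sought is a single exception, which a theorem about most eigenvectors or almost every eigenvalue would miss.

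In this paper we answer the question for random networks with a fixed, unbounded degree distribution of finite $\langle k\log k\rangle$. Unless its eigenvalue tends to an eigenvalue of a finite tree, whatever part of an eigenvector is not localized is locally Gaussian noise of mean zero. The variance depends on the neighborhood of the node, but both signs are equally likely. The nearly uniform eigenvector thus has no successor at any such eigenvalue. At tree eigenvalues, where exceptions do occur, we prove a weaker statement that confines the non-Gaussian entries to finite clusters.

Localization on hubs has been proved at the edge of the spectrum and in related regimes [5–7]. That delocalized eigenvectors should be Gaussian is Berry's random wave conjecture [8], formulated for regular graphs by Elon [9]. Backhausz and Szegedy proved it, with possibly zero variance, for all nontrivial approximate eigenvectors of random regular graphs [10]. Dembo and McKenzie extended their method to trees of finite cone type [11]. The trees that arise here are disordered, and their Green functions need not have boundary values at a given eigenvalue. Quantum ergodicity is known for some such trees [12,13], but it concerns most eigenvectors and does not determine their distribution. To our knowledge no result covering all eigenvectors was available for these networks.

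The proof divides according to the cavity Green function. Where it is complex, we adapt the entropy and heat flow strategy of [10], using entropy inequalities of the type developed in [14,15]. Where it is real or infinite, we show that an arbitrary eigenvector obeys the independence assumption of the cavity method, and that hubs then create resonances too strong for a normalized vector. The last step uses Li's theorem on the Fourier decay of Furstenberg measures [16]. Fourier decay of stationary measures has also been used, for the spectral measure of Galton–Watson trees, in [17].

## II. Local limits of eigenvectors

Let $(p_k)$ be a degree distribution with unbounded support and $\sum_k p_k\,k\log k<\infty$. For each $n$ fix a degree sequence whose empirical distribution and mean converge to those of $p$. Let $\mathcal G_n$ be the configuration model, obtained by matching the $2m$ half-edges uniformly at random, and let $A$ be its adjacency matrix. Networks of different sizes are taken independent.

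Almost surely $\mathcal G_n$ converges locally to the tree $T$ whose root $o$ has $k$ children with probability $p_k$, and whose other nodes have $k$ children with probability $q_k=(k+1)p_{k+1}/\langle k\rangle$ [18]. We put $Q(x)=\sum_k q_kx^k$, which is strictly convex on $[0,1]$. The adjacency operator of $T$ is almost surely essentially self-adjoint [19], and we write $G(z)=(z-A)^{-1}$ for its Green function.

Given real unit vectors $v_n$, we say that $(T,f)$ is their *local limit* if each fixed-radius neighborhood of a uniformly random node, together with the entries of $\sqrt n\,v_n$ on it, converges in distribution to the corresponding neighborhood of $o$. Every sequence has subsequential local limits, and $\mathbb Ef_o^2\le1$. The limit is $f=0$ exactly when the vectors are *localized*, meaning that $o(n)$ nodes carry all but a vanishing part of the squared norm. When conditioning on $T$ we list the children of each node in uniformly random order.

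Let $\mathcal E$ be the countable set of eigenvalues of finite trees. It consists of the totally real algebraic integers [20].

**Theorem 1.** *With probability one, the following holds for every real $\lambda$ and every subsequence of real unit vectors $v_n$ with $\|(A-\lambda)v_n\|\to0$ and local limit $(T,f)$.*

*(a) If $\lambda\notin\mathcal E$, then conditional on $T$ the field $f$ is Gaussian with mean zero, possibly identically zero.*

*(b) Let $\lambda\notin\mathcal E$. If $\operatorname{Im}G_{oo}(\lambda+i\eta)\to0$ in probability along some sequence $\eta\downarrow0$, then $f=0$. If almost surely all limits $G_{xy}(\lambda+i0)$ exist and are finite, with $G_{xx}(\lambda+i0)\neq0$, as is the case for Lebesgue-almost every $\lambda$, then the conditional covariance of $f$ is a multiple of $\operatorname{Im}G(\lambda+i0)$.*

*(c) For every $\lambda$ there is a set of nodes $U_0$, determined by $T$ and $\lambda$ and inducing only finite components, such that for each $x\notin U_0$ the entry $f_x$ is conditionally Gaussian with mean zero and possibly zero variance.*

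*The same is true for uniformly random simple graphs with the given degrees, and for the Erdős–Rényi graph $G(n,c/n)$ with any fixed $c>0$.*

A *local statistic* $\phi_i$ is a function of the neighborhood of node $i$ of some fixed radius.

**Corollary 2.** *Almost surely, for every sequence of real unit eigenvectors $v$ whose eigenvalues have no limit point in $\mathcal E$, every bounded local statistic $\phi$, and every odd continuous $F$ of at most linear growth,*
$$\frac1n\sum_i\phi_i\,F(\sqrt n\,v_i)\to0 .$$
*In particular the overlap with the uniform unit vector tends to zero.*

To deduce this, pass to a subsequence with a local limit. If the eigenvalues converge, apply Theorem 1(a). If they diverge, the eigenvector equation gives $f=0$ directly. The bound on the second moment supplies uniform integrability.

The two main restrictions cannot simply be dropped. A regular graph has a constant eigenvector. In the Erdős–Rényi graph every finite tree occurs as a component with positive density, so each $\lambda\in\mathcal E$ has non-Gaussian eigenvectors.

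### A. Attainable limits

Call $\lambda$ and a law of $(T,f)$ *attainable* if, along a subsequence, there are events $\Omega_n$ of probability $e^{-o(n)}$ and real vectors $v=v(\mathcal G_n)$ such that, uniformly on $\Omega_n$,
$$\|v\|^2\le n,\qquad \|(A-\lambda)v\|^2=o(n),\qquad(\mathcal G_n,v)\to(T,f)\ \text{locally}.\tag{1}$$
From now on the factor $\sqrt n$ is absorbed into $v$.

An unattainable pair has a neighborhood that is reached by a sufficiently accurate approximate eigenvector only with exponentially small probability. Countably many such neighborhoods cover the unattainable pairs, so by Borel–Cantelli only attainable limits occur. This remains true after conditioning on simplicity, an event of probability $e^{-o(n)}$ [18]. The Erdős–Rényi graph is a uniform simple graph given its degrees. It therefore suffices to prove (a)–(c) for one attainable pair.

We fix such a pair and condition on $\Omega_n$. Then $Af=\lambda f$ on $T$. We freely use the mass transport principle for local limits [21]. In particular, what holds almost surely at the root holds at every node.

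Essential self-adjointness lets one approximate each column of $G(z)$ in $\ell^2$ by a vector computed from a finite neighborhood. Hence, at fixed nonreal $z$, resolvent entries of $\mathcal G_n$ converge locally to those of $T$, and so does the resolvent applied to independent noise.

### B. Cavity fields

The *branch* $e=x\to y$ is the component of $x$ after the edge $xy$ is deleted. Its root is $x$, its base is $y$, its children are the branches $w\to x$ with $w\neq y$, and its reverse is $\bar e=y\to x$. The *inputs* of a node or set of nodes are the branches with base inside it and root outside.

Let $z=\lambda+i\eta$ with $\eta>0$, and let $G^e$ be the Green function of the branch. Define its *field* $g_e$ and the *message* $h_e(u)$ of a vector $u$ by
$$g_e=G^e_{xx},\qquad \gamma_e=-\operatorname{Im}g_e=\eta\sum_w|G^e_{xw}|^2,\qquad h_e(u)=u_x-g_eu_y .$$
The resolvent identity gives
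$$h_e(G\sigma)=\sum_{w\in e}G^e_{xw}\sigma_w .\tag{2}$$
So the message is the value that $x$ would have without $y$, in the spirit of [2]. The same combination is central to [12].

The fields lie in the closed lower half-plane, which we compactify by adding $\infty$. Fix any sequence $\eta\downarrow0$ along which $(T,(g_e))$ converges in distribution. At positive $\eta$ the fields are functions of $T$, whose law does not change. Hence $(T,f,g)$ also converges, and in the limit *$f$ and $g$ are conditionally independent given $T$*. The inputs of the root, with all fields that point toward the root, remain independent and identically distributed. So do the children of a branch. Let $\nu$ be the limiting law of a field.

In the limit we call a branch *real*, *complex*, or *singular* according as $g_e\in\mathbb R$, $\operatorname{Im}g_e<0$, or $g_e=\infty$. We write $h_e=h_e(f)$ for nonsingular branches. If no child is singular, then
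$$g_e=\frac1{\lambda-\sum_i g_i},\qquad h_e=g_e\sum_ih_i\quad(\text{the latter if }g_e\ne\infty),\tag{3}$$
with sums over children. Such a branch is complex if and only if one of its children is. If exactly one child is singular, then $g_e=0$.

A node is *pinned* if it has a singular input, and *free* otherwise. At a free node, summing over inputs,
$$\Big(\lambda-\sum_i g_i\Big)f_x=\sum_i h_i .\tag{4}$$
A *free component* is a connected component of free nodes. Let $U$ be the union of the finite ones. A related decomposition was used by Salez to study spectral atoms [22].

For a class $\mathcal R$ of branches, an *$\mathcal R$-chain* is an infinite sequence of branches, each a child of the previous one, all of whose children lie in $\mathcal R$.

**Lemma 3.** *Let $\mathcal R$ have probability $r$.*

*(i) If $\mathcal R$-chains occur with positive probability, then $Q'(r)>1$.*

*(ii) Let $\mathcal A\subset\mathcal R$ have positive probability. Suppose that a branch with all children in $\mathcal R$ and some child in $\mathcal A$ is almost surely in $\mathcal A$. Then almost surely every branch of every $\mathcal R$-chain is in $\mathcal A$.*

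*Proof.* The probability $a$ that a branch lies in $\mathcal R$ and starts a chain satisfies $a\le Q(r)-Q(r-a)$. If $a>0$, the right side is less than $aQ'(r)$, which proves (i).

For (ii), the probability $b$ of $\mathcal A$ satisfies $b\ge Q(r)-Q(r-b)>bQ'(r-b)$. By (i) there are no $(\mathcal R\setminus\mathcal A)$-chains. A branch of an $\mathcal R$-chain that was not in $\mathcal A$ would start one. ∎

## III. Real fields and localization

### A. Independence of messages

The cavity method assumes that the messages entering a node are independent. This needs proof, because $v$ may be chosen after seeing the whole network.

Give the branch $e=x\to y$ the *label* $(g_e,h_e)$ if it is real, $(\infty,f_y)$ if it is singular, and $g_e$ if it is complex.

**Lemma 4.** *For a random edge, the labels of $e$ and its children are independent of the labels of $\bar e$ and its children. Suppose moreover that, for a bounded local statistic $\phi$ and uniformly on $\Omega_n$,*
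$$\lim_{\eta\to0}\limsup_{n\to\infty}\frac1n\big\|v-i\eta(z-A)^{-1}\phi\big\|^2=0.\tag{5}$$
*Then the same holds when the labels of complex branches also include $h_e$.*

It follows that each input label at the root is independent of the degree and of the other input labels. Thus the input labels are independent and identically distributed, and so are the labels of the children of a branch.

*Proof.* We cut a few edges and show that the labels can be read from what remains, which says almost nothing about how the cut ends were paired. Limits are taken with $n\to\infty$ first and $\eta\to0$ second. Let $t\to\infty$ slowly as $\eta\to0$, and put $\kappa=\eta/\sqrt t$.

*Cutting.* Fix $K$. Call an edge eligible if both ends have degree at most $K$, and cut each eligible edge independently with probability $\kappa$. Let $\mathcal G'$ be the remaining network with its loose half-edges, and let $A'$ be its adjacency matrix. Let $\Lambda$ be the diagonal matrix counting loose half-edges, and put
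$$R=(z-A'+i\Lambda)^{-1}.$$
For a vector $w$, set $b(w)=(A-A'+i\Lambda)w$. This is supported where $\Lambda\ge1$, and $\mathbb E\|b(w)\|^2\le C_K\kappa\|w\|^2$ when $w$ does not depend on the cuts. With $d=Rb(w)$, the imaginary part of $\langle d,b(w)\rangle$ gives
$$\eta\|d\|^2+\langle d,\Lambda d\rangle\le\langle d,\Lambda d\rangle^{1/2}\|b(w)\| .$$
Consequently
$$R(z-A)w=w-d,\qquad \mathbb E\|d\|^2\le C_K\,t^{-1/2}\|w\|^2.\tag{6}$$

The fields also change little. Use primes for quantities computed with the cuts and the term $i\Lambda$. Take $w$ to be the column of $G^e$ at the root $x$. Then $g_e-g'_e=\sum_yG'^e_{xy}b(w)_y$, while $\sum_y(\eta+\Lambda_y)|G'^e_{xy}|^2=\gamma_e'$ and $\|w\|^2=\gamma_e/\eta$. Hence
$$\mathbb E\,\frac{|g_e-g_e'|^2}{\gamma_e\gamma_e'}\le C_K\,t^{-1/2}.$$
So the hyperbolic distance between $g_e$ and $g'_e$ tends to zero in probability.

*Hiding the eigenvector.* Let $\xi$ have independent standard complex Gaussian entries, and put
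$$\sigma=(z-A)v+\sqrt{t\eta}\,\xi,\qquad X=R\sigma=v-d+\sqrt{t\eta}\,R\xi .$$
Estimate the label of $e$ by $g_e'$ and $\theta_e=h'_e(X)/(1+ig'_e)$, recording $\theta_e$ only if $\gamma'_e/(1+|g'_e|^2)\le t^{-2}$. By (2), the noise in a recorded value has variance at most $1/t$. By (6) and uniform integrability of the degrees, $d$ is negligible near a random eligible edge.

The expression $(f_x-gf_y)/(1+ig)$ is continuous on the compactified half-plane and equals $if_y$ at infinity. The function $\gamma/(1+|g|^2)$ vanishes exactly on $\mathbb R\cup\{\infty\}$. Choose $t$ to grow so slowly that the probability of $\gamma_e/(1+|g_e|^2)\le t^{-3}$ tends to $\nu(\mathbb R\cup\{\infty\})$. Then the estimates around a random eligible edge converge in distribution to the true labels. By (1), those around two independently chosen edges converge to independent copies.

*Reading the labels.* Now cut the chosen edge $xy$ as well, obtaining $\tilde R$ and $\tilde X=\tilde R\sigma$. Up to vanishing total variation distance, this is the same as choosing a random one of the cut edges.

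The difference $\tilde X-X$ is a combination of the columns of $\tilde R$ at $x$ and $y$. As $n\to\infty$, each column vanishes on the opposite side of the edge, and by (2) it has zero message on the children on its own side. So the messages of the children are unchanged. Up to errors vanishing in probability, we also have
$$\tilde R_{xx}=\frac{g'_e}{1+ig'_e},\qquad \frac{\tilde R_{wx}}{\tilde R_{xx}}=g'_{w\to x},\qquad \tilde X_x=X_x-\tilde R_{xx}(X_y+iX_x)=\theta_e .$$
The estimates at a loose half-edge can therefore be computed from $(\mathcal G',\sigma)$, without knowing its partner.

*Pairing the loose ends.* Compare with the reference law in which $\mathcal G_n$ is not conditioned on $\Omega_n$ and $\sigma=\sqrt{t\eta}\,\xi$. By (1), the relative entropy of the true law is at most $\eta n/t+o(n)$.

Under the reference law, given $(\mathcal G',\sigma)$, the $2N$ loose half-edges are matched uniformly. Take two functions of the estimates, bounded by one. By Azuma's inequality, the average of their product over matched pairs differs from the product of their averages by more than $\epsilon$ with probability at most $2e^{-c\epsilon^2N}$, for large $N$.

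An event of reference probability $P$ has true probability at most $(D+\log2)/\log(1/P)$, where $D$ is the relative entropy. Since $N$ is of order $\kappa n$, the deviation has true probability $O(\epsilon^{-2}t^{-1/2})+o(1)$. This proves independence for eligible edges. Letting $K\to\infty$ gives the first claim.

Under (5), take instead $\sigma=i\eta\phi'$ and always record $\theta_e$. Here $\phi'$ is $\phi$ with its value set to zero wherever the neighborhood defining it meets a cut. This source is a function of $\mathcal G'$, so we use it in the reference law too, and the relative entropy is $o(n)$. By (5), (6), and $\|R\|\le1/\eta$, we have $n^{-1}\mathbb E\|X-v\|^2\to0$. The additional cut changes $\sigma$ by $O(\eta)$ at a number of nodes that is bounded in probability. By (2), this changes each $\theta_e$ by $O(\sqrt\eta)$ in probability. The rest of the argument is the same. ∎

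### B. Resonances

Equation (4) makes $f_x$ large when the fields entering $x$ sum to nearly $\lambda$. To show that this happens often, we need their sum to have a density.

We use the following case of [16, Theorem 1.5]. Let a compactly supported probability measure on $\mathrm{SL}_2(\mathbb R)$ generate a Zariski dense subgroup, and let $\nu_F$ be its unique stationary measure on $\mathbb R\cup\{\infty\}$. Then for each smooth $\chi$ with compact support in $\mathbb R$, the Fourier transform of $\chi\nu_F$ decays at least as a negative power of the frequency.

**Lemma 5.** *Let $\nu_{\mathbb R}$ be the restriction of $\nu$ to $\mathbb R$, with mass $r$. If $Q'(r)>1$ and $\nu(\mathbb R\setminus\{0\})>0$, then some convolution power of $\nu_{\mathbb R}$ has a nonzero absolutely continuous part.*

*Proof.* The measure $\nu_{\mathbb R}$ is not concentrated at one point $g_0\ne0$, since it would then also charge $1/(\lambda-kg_0)$ for infinitely many $k$.

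Call a child *clear* if its parent has at most $M$ children and all its siblings have fields in $[-M,M]$. For large $M$, the mean number $\beta$ of clear children exceeds one. Let $\tau$ be the law of the sum of the sibling fields of a clear child:
$$\tau=\beta^{-1}\sum_{k\le M}kq_k\,\big(\nu|_{[-M,M]}\big)^{*(k-1)} .$$
It has compact support, and for large $M$ it is not a point mass.

Consider the random walk $x\mapsto\Phi_s(x)=1/(\lambda-s-x)$ with $s\sim\tau$. For $s\ne s'$, the maps $\Phi_s^{-1}\Phi_{s'}$ and $\Phi_{s'}\Phi_s^{-1}$ are nontrivial upper and lower unipotent elements of $\mathrm{SL}_2(\mathbb R)$. So the group generated is Zariski dense.

Let $w$ be a probability density with respect to $\nu$, supported on $\mathbb R\cup\{\infty\}$. One step of the walk turns it into
$$w'(g)=\beta^{-1}\,\mathbb E\Big[\sum_{i\ \mathrm{clear}}w(g_i)\,\Big|\,g_e=g\Big].$$
Expanding the square and using independence of the children gives, in $L^2(\nu)$,
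$$\|w'\|^2\le\beta^{-1}\|w\|^2+M^2 .$$
Starting from $w=\mathbf 1_{\mathbb R}/r$, the iterates are therefore bounded in $L^2(\nu)$. A weak limit of their averages is a stationary probability density. Hence $\nu_F\ll\nu$.

Since $\Phi_s(\infty)=0$, we can choose $\chi\ge0$ with $\chi\nu_F\ne0$. By Fourier decay, $(\chi\nu_F)^{*j}$ has a Lebesgue density for large $j$. It is also absolutely continuous with respect to $\nu_{\mathbb R}^{*j}$. ∎

**Proposition 6.** *Almost surely $f$ vanishes at every pinned node, and $h_e=0$ for every real branch. If complex branches have probability zero, then $f$ vanishes outside $U$.*

*Proof. Pinned nodes.* Suppose singular branches occur. Two singular inputs at the root carry independent labels that both record $f_o$. So $f$ equals one constant $a$ at all pinned nodes.

Suppose a singular branch has a singular child with positive probability. A root with $k$ such inputs has $\lambda a=ka$. This holds for infinitely many $k$, so $a=0$.

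Otherwise singular branches arise from (3). Then for some $j\ge0$, with positive probability, $j$ independent branches are real with $\sum g_i=\lambda$. The label $(0,a)$ also has positive probability, since it belongs to every branch with exactly one singular child. Join the $j$ branches and $k-j$ branches of label $(0,a)$ at the root. Equation (4) gives $\sum_{i\le j}h_i+(k-j)a=0$ for infinitely many $k$. Again $a=0$.

*Real messages.* Let $e=x\to y$ be real with a singular child, so that $f_x=0$. On the independent event that $\bar e$ also has a singular child, $f_y=0$ and $h_e=0$. Hence $h_e=0$ almost surely for such branches.

Suppose now that real branches with $h_e\ne0$ occur. By the last paragraph and (3), such a branch has $g_e\ne0$, only real children, and a child with nonzero message. It therefore starts a real chain, and Lemmas 3(i) and 5 apply.

Let $\mathcal S\subset\mathbb R^2$ be the support of the real labels, and choose $(g_0,h_0)\in\mathcal S$ with $g_0h_0\ne0$. By (3),
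$$\Big(\frac1{\lambda-kg_0},\ \frac{kh_0}{\lambda-kg_0}\Big)\in\mathcal S$$
for infinitely many $k$. This has two consequences. The limit point $(0,-h_0/g_0)$ lies in $\mathcal S$. Also, $\mathcal S$ contains arbitrarily small first coordinates of sign opposite to $g_0$, so finite sums of first coordinates are dense in $\mathbb R$.

We build a hub at the root from three groups of inputs.

1. By Lemma 5, for some $j$ and $M$, the sum of $j$ real fields whose messages satisfy $|h_i|\le M$ has an absolutely continuous part. Convolving that part with itself shows that the law of the sum of $2j$ such fields dominates a positive multiple of Lebesgue measure on an interval. These $2j$ inputs form the first group.
2. The second group consists of a fixed number of labels near chosen points of $\mathcal S$. We choose the points to shift this interval until $\lambda$ is near its center.
3. The remaining inputs have labels so close to $(0,-h_0/g_0)$ that they barely move the interval.

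Take the total degree $k$ large, with $p_k>0$. The third group then forces $|\sum h_i|\ge1$. Equation (4) gives, for some $c,\delta>0$,
$$\mathbb E|f_o|\ge c\int_{\lambda-\delta}^{\lambda+\delta}\frac{dx}{|\lambda-x|}=\infty .$$
This contradicts $\mathbb Ef_o^2\le1$.

*No complex branches.* Suppose $f_x\ne0$ at a node of an infinite free component. Equation (4) now requires $\sum g_i=\lambda$. By independence, every input field at $x$ is then almost surely an atom of $\nu$.

On the other hand, a ray of free nodes from $x$ gives a real chain with nonzero fields. If this has positive probability, Lemmas 3(i) and 5 show that $\nu_{\mathbb R}$ has a nonatomic part. Apply Lemma 3(ii) with $\mathcal A$ the real branches whose field is not an atom. The first branch of the chain lies in $\mathcal A$, a contradiction. ∎

## IV. Complex fields and Gaussian noise

### A. An entropy inequality

Return for the moment to fixed $z=\lambda+i\eta$. Let $u=\sqrt\eta\,G(z)\xi$, with $\xi$ again standard complex noise. Its covariance $-\operatorname{Im}G(z)$ is real, so its real and imaginary parts are independent and identically distributed.

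For a finite connected set $B\subset T$, let $\bar B$ be $B$ together with its neighbors. By (2), the linear coordinates
$$\eta^{-1/2}\big((z-A)u\big)_x\quad(x\in B),\qquad \gamma_e^{-1/2}h_e(u)\quad(e\text{ an input of }B)\tag{7}$$
on $\mathbb C^{\bar B}$ are independent standard Gaussians. The same is true of the two coordinates $\gamma_e^{-1/2}h_e(u)$ and $\gamma_{\bar e}^{-1/2}h_{\bar e}(u)$ on an edge. We write $u_e$ for the pair of values at the ends of $e$.

Fix $K$ and mark each node of degree at most $K$ independently with probability $1/(2K)$. The *blocks* are the components of marked nodes and the single unmarked nodes. They are almost surely finite. Let $B$ be the block of $o$, and let $\sum'$ run over the edges at $o$ that leave $B$.

Put $X=f+u$, with $f$ and $u$ independent given $T$. Conditional on $T$ and the marks, let $I_B$ be the mutual information between $f_{\bar B}$ and $X_{\bar B}$, and let $I_e$ be that between $f_e$ and $X_e$.

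**Lemma 7.** *Both sides of the following inequality are finite, and*
$$\mathbb E\,\frac{I_B}{|B|}\ \ge\ \frac12\,\mathbb E\,{\sum_e}'I_e .$$

*Proof.* On $\mathcal G_n$ put $X=v+\sqrt\eta\,(z-A)^{-1}\xi$, which converges locally to the field above. Divide $\mathbb C$ into squares of side $\delta$, and merge those outside a large box into one cell. Let $a_x$ be the cell containing $X_x$.

For $\ell\ge K$, define the type of a branch to be the isomorphism class of its first $\ell$ generations, with their marks, where each node of degree above $\ell$ is replaced by a special leaf. On $\mathcal G_n$ we use the tree of nonbacktracking walks. Give each half-edge the ordered pair $\omega$ of types of the two branches of its edge.

We use a standard count. Suppose the half-edges carry symbols from a finite alphabet with a reversal operation, and the symbols have empirical distribution $\pi$. By Stirling's formula, at most a fraction $e^{-mH(\pi)+o(n)}$ of the $(2m-1)!!$ matchings pair every symbol with its reverse.

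We describe $(\mathcal G_n,a)$, given the marks, in stages. The following entropy costs hold up to $o(n)$.

1. Give all the symbols $\omega$. The incoming types determine the outgoing ones, and the two types of an edge are independent in the limit. The cost is at most $2mH(\text{type})=mH(\omega)$.
2. Give the edges inside blocks. Then give the values of $a$ on each $\bar B$, attaching each outer value to the half-edge that leads to it. By subadditivity and concavity, the values cost at most $n\,\mathbb E[H(a_{\bar B}\mid\omega_B)/|B|]$, where $\omega_B$ comprises the shape of the block and its symbols. Blocks with cycles or with very large $\bar B$ contribute negligibly, by local convergence and uniform integrability of the degrees.
3. Give the remaining edges, which must respect both $\omega$ and $a$. By the count above, the edges of stages 2 and 3 together cost at most
$$\log(2m-1)!!-mH(\omega)-\frac n2\,\mathbb E\,{\sum_e}'H(a_e\mid\omega_e).$$

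The total is at least $H(\mathcal G_n)+H(a\mid\mathcal G_n)$, and $H(\mathcal G_n)=\log(2m-1)!!-o(n)$. Let $n\to\infty$, and then let $\ell\to\infty$ using martingale convergence. We obtain
$$\limsup_n\frac1nH(a\mid\mathcal G_n)\le\mathbb E\Big[\frac{H(a_{\bar B})}{|B|}-\frac12{\sum_e}'H(a_e)\Big],\tag{8}$$
where the entropies on the right are conditional on $T$.

Next we remove the discretization. Write $S$ for differential entropy and $k_x$ for degree. The second moment of $X$ per node is bounded uniformly in $n$, so merging cells loses a vanishing amount of entropy per node as the box grows. Without merging, $H(a\mid\mathcal G_n)\ge S(X\mid\mathcal G_n)-2n\log\delta$.

On the tree, $H(a_{\bar B})+2|\bar B|\log\delta$ decreases to $S(X_{\bar B})$ along dyadic $\delta$, and similarly for edges. These terms are integrable in (8). For the upper bound, use $H(a_x)\le C+\log(1+V)$ with $V=\mathbb E[|X_x|^2\mid T]$, together with $k\log(1+V)\le k\log k+1+V$. For the lower bound, use $S(X_e)\ge S(u_e)$ and its analogue for blocks. The Gaussian entropies are controlled by
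$$\frac1{|z|+k_x/\eta}\le|g_e|\le\frac1\eta,\qquad\gamma_e\ge\eta|g_e|^2,\qquad|1-g_eg_{\bar e}|\ge\eta|g_e| ,$$
and $\langle k\log k\rangle<\infty$. The terms in $\log\delta$ cancel by mass transport.

Let $\Sigma(X)$ be the right side of (8) with differential entropies of $X$. Let $\mu$ be the limiting spectral distribution. The trace norm of $A$ is at most $2m$, so the normalized log determinant of $z-A$ converges. We have shown that
$$\Sigma(X)\ge\log(\pi e\eta)-2\int\log|z-x|\,d\mu(x).\tag{9}$$

It remains to identify the right side of (9) with $\Sigma(u)$. Let $L_B$ be $z-A_B$ minus the diagonal matrix that sums, at each node, the fields of the inputs of $B$ based there. Its inverse is the restriction of $G$ to $B$. The change of variables (7) and mass transport give
$$\Sigma(u)=\log(\pi e\eta)-2\,\mathbb E\Big[\frac{\log|\det L_B|}{|B|}-\frac12{\sum_e}'\log|1-g_eg_{\bar e}|\Big].$$
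The expectation is the real part of an analytic function of $z$. For an input $e=x\to y$ we have $G_{yy}=g_{\bar e}/(1-g_eg_{\bar e})$. On differentiating, the terms containing derivatives of fields therefore cancel by mass transport, leaving $\mathbb EG_{oo}$. The expectation is also $\log|z|+o(1)$ as $\eta\to\infty$, so it equals $\int\log|z-x|\,d\mu$. This is a form of the Bethe formula for the determinant; compare [23].

Thus $\Sigma(X)\ge\Sigma(u)$, which is the assertion. ∎

### B. Gaussian components

We now let $\eta\to0$. In this subsection, statements about the law of $f$ are conditional on $T$ and the limiting fields.

Let $B$ be a finite connected set of free nodes with $k\ge2$ complex inputs. Let $W$ be the space of real vectors on $\bar B$ that satisfy the eigenvector equation on $B$ and have zero message on every real input. By Proposition 6, $f_{\bar B}\in W$.

The limit of $L_B$ is invertible. Indeed, eliminating nodes toward one with a complex input gives the nonzero pivots $1/g_e$, and a last pivot with positive imaginary part. So the $k$ complex messages are coordinates on the complexification of $W$, and $\dim W=k$.

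By (7) and continuity, $u_{\bar B}$ has a limit $Z+iZ'$, where $Z$ and $Z'$ are independent copies of a nondegenerate Gaussian vector on $W$. These laws are consistent as $B$ grows. The covariance of $Z$ is the limit of $-\frac12\operatorname{Im}G$. In particular, for $x\in B$,
$$\operatorname{Var}Z_x=-\frac12\operatorname{Im}\frac1{\lambda-\sum_ig_i}>0 .$$
Put $Y=f_{\bar B}+Z$, with $Z$ independent of $f$.

**Lemma 8.** *Almost surely, for every such $B$ and each of its complex inputs $e$,*
$$\mathbb E[f_e\mid Y]=\mathbb E[f_e\mid Y_e].\tag{10}$$

*Proof.* At positive $\eta$, let $M_e(\cdot)$ be the minimum mean square error in estimating $h_e(f)/\sqrt{\gamma_e}$ from a given part of $\sqrt s\,f+u$. For a signal observed in standard complex Gaussian noise, the derivative of the mutual information with respect to $s$ is the total minimum mean square error [24].

Apply this in the coordinates (7) and in the edge coordinates. The first group in (7) has signal $i\sqrt\eta\,f_x$, so it contributes at most $\eta$ per node on average. Lemma 7 and mass transport give
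$$\mathbb E\,\frac1{|B|}\sum_{\text{inputs }e}\int_0^1\big[M_e(\text{edge }e)-M_e(\bar B)\big]\,ds\le\eta .\tag{11}$$

Each bracket is nonnegative. It is also at least $M_e(\text{edge }e)-M_e(J)$, where $J$ denotes observation of the messages of any fixed set of inputs. For fixed $T$, this last difference is a continuous function of the fields on the open set where $e$, $\bar e$, and all members of $J$ are complex. Its positive part, extended by zero, is lower semicontinuous.

Since the law of $T$ does not depend on $\eta$, we may pass to the limit in functions that are measurable in $T$ and lower semicontinuous in the fields. Moreover, any finite connected set containing $o$ is the block with positive probability once $K$ is large. Take $J$ to be the complex inputs of $B$. Since $k\ge2$, the branch $\bar e$ is complex. We conclude that in the limit $M_e(\text{edge }e)\le M_e(J)$ for almost every $s$, and by continuity for $s=1$.

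Observing $J$ means observing $Y+iZ'$, and observing the edge means observing $Y_e+iZ'_e$. The second observation is a function of the first, so the two conditional means of $h_e$ agree. The independent field $Z'$ can be dropped. Finally, since $g_e$ is not real, $h_e$ determines both real entries of $f_e$ linearly. ∎

To use this identity we need suitable configurations to occur in every infinite free component.

**Lemma 9.** *Let $\mathcal A_0$ be a class of complex branches without singular children, of positive probability. Almost surely every infinite free component contains the root of a member of $\mathcal A_0$, and every node of such a component has a complex input.*

*Proof.* Let $\mathcal R$ be the nonsingular branches. Let $\mathcal A$ consist of the branches from which a descending path of branches without singular children leads to $\mathcal A_0$. All members of $\mathcal A$ are complex. A ray of free nodes gives an $\mathcal R$-chain, whose branches lie in $\mathcal A$ by Lemma 3(ii). This proves the second claim.

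Follow the path from the first branch to $\mathcal A_0$. Its nodes are free while it stays on the ray. If it leaves, the next branch of the ray supplies a complex input at the point of departure. By (3), the fields pointing down the path are then complex, so its remaining nodes are free as well. ∎

**Proposition 10.** *Suppose complex branches have positive probability. Then $f$ is Gaussian on each infinite free component. If $\lambda\ne0$, its covariance there is a multiple of that of $Z$.*

*Proof.* Give $W$ the inner product in which $Z$ is standard. Let $\varepsilon_x\in W$ represent evaluation at $x$. If $\rho$ is the density of $Y$, then
$$\mathbb E[f\mid Y=y]=y+\nabla\log\rho(y).\tag{12}$$
Call a Gaussian law *isotropic* if its covariance is a multiple of that of $Z$.

*One node.* Take $B=\{x\}$, with $k\ge3$ complex inputs from neighbors $w_1,\dots,w_k$. By (10) and (12), the symmetric matrix $\nabla^2\log\rho$ preserves each plane spanned by $\varepsilon_x$ and $\varepsilon_{w_i}$. Two of these planes meet in the line of $\varepsilon_x$, which is therefore an eigenvector. So is the component $a_i$ of $\varepsilon_{w_i}$ perpendicular to $\varepsilon_x$. The only linear relation among the $a_i$ is $\sum a_i=0$, so they share one eigenvalue.

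In orthonormal coordinates starting with the direction of $\varepsilon_x$, all mixed derivatives of $\log\rho$ vanish. The last $k-1\ge2$ second derivatives are equal and depend on different variables, so they are constant. Hence the component of $Y$ perpendicular to $\varepsilon_x$ is an isotropic Gaussian, independent of $Y_x$.

*Two nodes.* Let $x$ and $w$ be adjacent free nodes, each with at least three complex inputs. Consider the Hessian of the log density of $(Y_x,Y_w)$. It has a constant eigenvalue in the direction perpendicular to $\varepsilon_x$, and another in the direction perpendicular to $\varepsilon_w$. These directions are distinct, so the Hessian is constant and the edge law is Gaussian. It is isotropic if $\operatorname{Cov}(Z_x,Z_w)\ne0$, because the two directions are then not orthogonal.

Apply Lemma 9 to the branches that are complex through their first four generations, with at least three children at each node of the first three. Every infinite free component then contains a node $x$ with only complex inputs, such that $x$ and all its neighbors are free and have at least three complex inputs. The edges at $x$ are Gaussian. If $\lambda\ne0$, the identity
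$$\lambda\operatorname{Var}Z_x=\sum_{w\sim x}\operatorname{Cov}(Z_x,Z_w)$$
shows that one of them is isotropic.

*The whole component.* Consider the edges that touch the component and are complex in both directions. By (3) they form a connected set. At a free node with two complex inputs, the values on either edge determine the whole vector in $W$. At a free node with three or more, a Gaussian edge makes $Y_x$ Gaussian, and the one-node result then makes the whole vector Gaussian. Isotropy is transmitted in both cases. So all these edges are Gaussian, and if $\lambda\ne0$ they are isotropic with a common multiple.

Finally take any finite connected $B$ in the component that contains the node found above. It has at least three complex inputs, all among the edges just considered. For each of them the right side of (10) is affine in $Y_e$. The values on these edges determine a vector of $W$, so $\mathbb E[f\mid Y]$ is affine. If $\lambda\ne0$, its linear part is scalar. By (12), $Y$ is Gaussian, and isotropic when $\lambda\ne0$. Dividing characteristic functions gives the same for $f$. ∎

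### C. The mean

Let $U_0$ be the set of nodes $x$ with $\mathbb P(x\in U\mid T)=1$. It is almost surely contained in $U$, so its components are finite.

**Proposition 11.** *For $x\notin U_0$ we have $\mathbb E[f_x\mid T]=0$.*

*Proof.* Let $\phi$ be a local statistic with $|\phi|\le1$. By compactness we may pass to a subsequence and shrink $\Omega_n$, keeping its probability $e^{-o(n)}$, so that the spectral measure of $A$ at $\phi/\sqrt n$ converges vaguely to a fixed measure. Let $\alpha$ be the mass of that measure at $\lambda$. By (1) and Cauchy–Schwarz, $(\mathbb E\,\phi_of_o)^2\le\alpha$.

Let $v^*$ be the projection of $\phi$ onto a spectral window around $\lambda$ that shrinks so slowly that $\|v^*\|^2/n\to\alpha$. Shrinking $\Omega_n$ again gives an attainable limit $f^*$ with $\mathbb E\,\phi_of^*_o=\alpha$. By the spectral theorem, $v^*$ satisfies (5). So for $f^*$ even the complex messages are independent.

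Suppose complex branches occur. A complex message determines the value of $f^*$ at its base. Independence of two inputs therefore forces $f^*$ to equal one constant $a$ at all nodes with a complex input. A root with $k\ge2$ inputs, all complex, sends complex fields to all its neighbors. Hence $\lambda a=ka$ for infinitely many $k$, and $a=0$. By Proposition 6 and Lemma 9, $f^*$ vanishes outside $U$. If complex branches do not occur, Proposition 6 gives this directly.

Since $f^*$ and the fields are independent given $T$, it follows that $f^*$ vanishes outside $U_0$. Therefore
$$(\mathbb E\,\phi_of_o)^2\le\alpha\le\big(\mathbb E[\phi_o^2\,;\,o\in U_0]\big)^{1/2}.$$
Let $\phi$ approximate $\mathbf 1_{\{o\notin U_0\}}\operatorname{sign}\mathbb E[f_o\mid T]$ in $L^2$. ∎

### D. Proof of the theorem

Recall that the law of $f$ given $T$ and the fields is its law given $T$.

For (c), let $x\notin U_0$. With positive conditional probability, $x$ is pinned or lies in an infinite free component. By Propositions 6 and 10, the law of $f_x$ is then Gaussian, possibly degenerate. It is centered by Proposition 11.

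Now let $\lambda\notin\mathcal E$. Since $f$ vanishes at pinned nodes, its restriction to a finite free component solves the eigenvector equation of that finite tree. So $f$ vanishes on $U$. There are three cases.

*No complex branches.* Proposition 6 gives $f=0$.

*Complex branches but no singular ones.* All nodes are free. If $T$ is finite, then $f=0$. Otherwise Propositions 10 and 11 show that $f$ is a centered Gaussian field. Since $0\in\mathcal E$, its covariance is a multiple of that of $Z$.

*Both complex and singular branches.* We show that $f=0$. First, $f$ vanishes at the root of a singular branch. Indeed, if that root is free, its children are real and its free component lies within the branch. By Lemma 3(ii), with $\mathcal R$ the nonsingular and $\mathcal A$ the complex branches, that component is finite.

Next consider a branch $y\to x$ with exactly one singular child and all other children real. Such branches have positive probability, and their field is zero. We have $f_y=0$, and $f$ vanishes at the roots of all the children. The eigenvector equation at $y$ forces $f_x=0$.

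By Lemma 9, every infinite free component contains a node $x$ with such an input. Since $\operatorname{Var}Z_x>0$, the multiple in Proposition 10 is zero. The mean is zero by Proposition 11, so $f=0$.

This proves (a). For (b), suppose that $\operatorname{Im}G_{oo}\to0$ in probability along a sequence, and construct the fields along a subsequence of it. Complex branches cannot occur, because a root with only complex inputs would have $\operatorname{Im}G_{oo}\ne0$ in the limit. So the first case applies.

If instead the stated boundary values exist, then every $g_{x\to y}=G_{xy}/G_{yy}$ has a finite limit. One of the first two cases applies, and in the second the covariance of $Z$ is $-\frac12\operatorname{Im}G(\lambda+i0)$. ∎

The Gaussian alternative does occur. On $\mathcal G_n$, the field $u=\sqrt\eta\,(z-A)^{-1}\xi$ satisfies $\mathbb E\|(A-\lambda)u\|^2\le\eta n$ and $\|u\|^2/n\to\mathbb E|\operatorname{Im}G_{oo}(z)|$. For almost every $\lambda$ the last quantity stays bounded as $\eta\to0$. Taking real parts and letting $\eta\to0$ slowly produces a nonzero Gaussian limit whenever $\operatorname{Im}G_{oo}(\lambda+i0)\ne0$ with positive probability. Thus, for almost every $\lambda$, approximate eigenvectors that are not localized exist if and only if that condition holds.

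## V. Conclusions

We have described the local limits of adjacency eigenvectors in the configuration model with a fixed unbounded degree distribution of finite $\langle k\log k\rangle$, and in the sparse Erdős–Rényi graph. When the limiting eigenvalue is not that of a finite tree, each limit is a centered Gaussian field, and it vanishes wherever the Green function is real. At these eigenvalues, passing over the localized eigenvectors does not lead back to a nearly uniform one.

The proof also suggests why the nonbacktracking centrality of [2] behaves differently. With eigenvalue $\zeta>1$ and degree matrix $D$, that centrality is a null vector of $\zeta+(D-I)/\zeta-A$. The cavity recursion for this matrix has the constant solution $g=1/\zeta$. The coefficient corresponding to the left side of (4) is then $\zeta-1/\zeta$ at every node, whatever its degree, so the resonances of Section III cannot form.

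Several questions remain. Our argument gives no rate of convergence, and for light-tailed degree distributions the relevant hubs may appear only in extremely large networks. It says nothing about entries much smaller than $n^{-1/2}$. As in [10], it does not show that exact eigenvectors have nonzero variance where the Green function is complex. Finally, at eigenvalues of finite trees we have not determined the joint law of the entries.
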